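# Chain-free bounds on policy iteration for discrete-time Markov jump linear systems

Claude

*Autonomous unpublished manuscript*

***Abstract*— Temporal difference methods for the quadratic control of Markov jump linear systems alternate policy evaluation with policy improvement. This paper studies how the number of improvements depends on the Markov chain, assuming exact evaluation, positive definite weights and a stabilizing initial gain. Let the state have dimension $n$, and let the initial cost be within a factor $\kappa$ of the optimum from every initial condition. We prove that each improvement divides the relative error by at least $1+(4\kappa)^{-2n}$, and turns an error $\varepsilon$ into at most $4n^2\varepsilon^2$. Given $\kappa$, these bounds do not depend on the transition probabilities, the number of modes, the system matrices or the stability margin. With $N$ modes, $O(n^2N\log\kappa)$ improvements also suffice to come within a factor 2 of the optimum. Conversely, for $n\ge3$, $N\ge7$ and large $\kappa$, some systems require $\Omega(\min\{N,\kappa^{1/44}\}\log\kappa)$ improvements. For fixed $n\geq 3$, the worst case therefore grows as $N\log\kappa$ at first, and then saturates between two powers of $\kappa$.**

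***Index Terms*— Markov jump linear systems, reinforcement learning, policy iteration, coupled Riccati equations, iteration complexity.**

## I. Introduction

Markov jump linear systems (MJLS) describe plants whose dynamics switch at random among several modes of operation [1]. The Markov chain is often the least accessible part of such a model. Its transition probabilities are hard to measure, and it can be very large even when the plant has few states, since every combination of component faults is a separate mode.

This motivates methods that work without a transition model. Costa and Aya [2] evaluated a given controller by Monte Carlo TD($\lambda$) and used the estimate in a policy iteration scheme. Beirigo, Todorov and Barreto [3] made the evaluation online, and called for a closer link between MJLS and Markov decision processes (MDPs). Their algorithm performs a prescribed number $L$ of policy improvements. Their theorem concerns the evaluation step and their experiments start at the optimal gain, so the number of improvements that are needed is left open. It is natural to ask whether this number, like the algorithm, can be made free of the chain.

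For MDPs it cannot. Policy iteration is strongly polynomial for a fixed discount factor [4], but it may otherwise take exponentially many steps [5], even on deterministic problems [6]. Starting close to the optimum does not remove the dependence on the number of states (see Section IV).

In linear quadratic control, policy iteration is Newton's method for the Riccati equation. Its monotone and locally quadratic convergence is classical [7], [8], [9], [10], with constants that depend on the system. Global linear rates were obtained in [11] and, for MJLS, by Jansch-Porto, Hu and Dullerud [12], whose work is the closest to ours. The rate in [12] involves the accumulated second moment of the optimal closed loop and the smallest initial mode probability. It degenerates as the stability margin shrinks or the number of modes grows.

We show that neither quantity is needed. Once the initial cost ratio $\kappa$ is given, the state dimension alone determines a global linear rate and a region of quadratic convergence. The mode set may even be countably infinite. We also obtain a stopping rule that uses only two successive evaluations. We then construct systems with three states on which the number of improvements grows linearly with the number of modes, up to a power of $\kappa$. To our knowledge, neither a chain-free rate nor such a lower bound has been published for MJLS.

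The upper bounds adapt an idea from harmonic analysis, the "Bellman function with a parameter" of Nazarov, Pisier, Treil and Volberg [13], in the form used by Culiuc and Treil [14]. As in [14], we estimate a family of resolvents and then use the fact that their numerators are polynomials of low degree.

Section II collects notation and standard facts. Section III states the results and proves the upper bounds. Section IV compares scalar MJLS with MDPs, Section V constructs the slow systems, and Section VI lists the remaining questions.

## II. Preliminaries

Let $\theta=\{\theta^k;\,k=0,1,\ldots\}$ be a homogeneous Markov chain with transition probabilities $p_{ij}$. Its state space $\mathcal S$ has $N$ elements or is countably infinite. We write $\mathbb H^{n+}$ for the set of bounded families $X=(X_i)_{i\in\mathcal S}$ of positive semidefinite $n\times n$ matrices, and

$$\mathcal E_i(X)\triangleq\sum_j p_{ij}X_j .$$

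Inequalities between families hold mode by mode, in the semidefinite order. We put $\|x\|_U^2\triangleq x'Ux$. For a process $v$, we put $\|v\|_2^2\triangleq\sum_k\mathbb E\|v^k\|^2$. If $G=(G_i)$ is a family of matrices and $x$ is a process, then $Gx$ denotes the process $G_{\theta^k}x^k$.

### A. Jump linear quadratic optimal control

The system and its cost are

$$x^{k+1}=A_{\theta^k}x^k+B_{\theta^k}u^k,\qquad \sum_{k=0}^\infty\mathbb E\,q_{\theta^k}(x^k,u^k),\tag{1}$$

where $x^k\in\mathbb R^n$ and $q_i(x,u)\triangleq x'Q_ix+u'R_iu$. The control may have any dimension and is adapted to $\theta$. The following assumption is in force throughout.

*Assumption 1:* The matrices $A_i,B_i,Q_i,R_i$ are bounded in $i$, and $Q_i\ge\alpha I$, $R_i\ge\alpha I$ for some $\alpha>0$. ▽

For finite $N$, this only says that the weights are positive definite. None of our bounds involves $\alpha$.

*Definition 1 (stabilizing gain):* A gain $F=(F_i)$ is *stabilizing* if there is $X(F)\in\mathbb H^{n+}$ such that the control $u=Fx$ has cost $\|x^0\|^2_{X_i(F)}$ from each initial state $x^0$ and mode $i$. ▽

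For finite $N$, this is mean square stability of the closed loop [1, Chapter 3]. In general, $X=X(F)$ satisfies

$$\|x\|_{X_i}^2=q_i(x,F_ix)+\|(A_i+B_iF_i)x\|^2_{\mathcal E_i(X)}.\tag{2}$$

By Assumption 1, it follows that $F$ is bounded and that $\mathbb E\|x^k\|^2$ decays geometrically.

For $X\in\mathbb H^{n+}$, define

$$H_i(X)\triangleq R_i+B_i'\mathcal E_i(X)B_i,\qquad \mathcal F_i(X)\triangleq-H_i(X)^{-1}B_i'\mathcal E_i(X)A_i .$$

Completing the square in $u$ defines the Riccati operator $\mathcal R$:

$$q_i(x,u)+\|A_ix+B_iu\|^2_{\mathcal E_i(X)}=\|x\|^2_{\mathcal R_i(X)}+\|u-\mathcal F_i(X)x\|^2_{H_i(X)}.\tag{3}$$

### B. Policy iteration

Starting from a stabilizing gain $F^0$, policy iteration computes

$$X^\ell=X(F^\ell),\qquad F^{\ell+1}=\mathcal F(X^\ell),\qquad \ell=0,1,\ldots\tag{4}$$

This is the outer loop of [3, Algorithm 1], with the estimate of $\mathcal E(X^\ell)$ replaced by its exact value. The next lemma is standard for finite $N$.

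*Lemma 1:* Every $F^\ell$ is stabilizing, and $X^\ell$ decreases to a solution $X^*$ of $X^*=\mathcal R(X^*)$. The minimal cost is $\|x^0\|^2_{X_i^*}$, and it is attained by the stabilizing gain $F^*=\mathcal F(X^*)$.

*Proof:* By (2) and (3), $\mathcal R(X^\ell)\le X^\ell$. Summing (3) along the closed loop of $F^{\ell+1}$ then gives $X^{\ell+1}\le\mathcal R(X^\ell)\le X^\ell$. By dominated convergence, the limit $X^*$ is a fixed point of $\mathcal R$, and the same summation gives $X(F^*)\le X^*$. Any control of finite cost has $\mathbb E\|x^k\|^2\to0$, so summing (3) with $X=X^*$ shows that its cost is at least $\|x^0\|^2_{X_i^*}$. ■

## III. Problem Statement and Main Results

We measure the quality of $F^\ell$ by its worst cost ratio over all initial conditions, and by the corresponding relative error:

$$\kappa_\ell\triangleq\min\{\kappa:\ X^\ell\le\kappa X^*\},\qquad\varepsilon_\ell\triangleq\kappa_\ell-1 .$$

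Both sequences are nonincreasing.

*Problem 1:* Let $L(n,N,\kappa)$ be the supremum of $\min\{\ell:\kappa_\ell\le2\}$ over all systems with state dimension $n$ and at most $N$ modes, and all stabilizing initial gains with $\kappa_0\le\kappa$. How does $L(n,N,\kappa)$ depend on $N$? In particular, is it bounded in $N$? ▽

*Theorem 1:* Under Assumption 1, the iteration (4), started at any stabilizing gain, satisfies for all $\ell\ge0$

$$\varepsilon_{\ell+1}\le\frac{\varepsilon_\ell}{1+(4\kappa_\ell)^{-2n}},\tag{5}$$

$$\varepsilon_{\ell+1}\le4n^2\varepsilon_\ell^2 .\tag{6}$$

If $N$ is finite, then also, for all $\ell\geq 1$,

$$\varepsilon_\ell\le\Big(\frac{4n^2N\ln\kappa_0}{\ell}\Big)^{\ell}\varepsilon_0 .\tag{7}$$

*Theorem 2:* For all $n,N\ge1$ and $\kappa\geq 2$,

$$L(n,N,\kappa)\le\big\lceil\min\{11n^2N,\ 2(4\kappa)^{2n}\}\ln\kappa\big\rceil.\tag{8}$$

There are absolute constants $c>0$ and $\bar\kappa$ such that, for $n\ge3$, $N\ge7$ and $\kappa\ge\bar\kappa$,

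$$L(n,N,\kappa)\ge c\min\{N,\ \kappa^{1/44}\}\ln\kappa.\tag{9}$$

For fixed $n\ge3$ and large $\kappa$, this gives $L=\Theta(N\ln\kappa)$ in the range $7\le N\le\kappa^{1/44}$. It also shows that $\sup_NL$ is finite, and that its polynomial dependence on $\kappa$ cannot be avoided.

In practice $\kappa_0$ may be unknown. The following test does not need it.

*Corollary 1 (stopping rule):* If $X^{\ell+1}\ge(1-\eta)X^\ell$ with $0\le\eta\le1/(8n^2)$, then

$$X^{\ell+1}-X^*\le8n^2\eta^2X^\ell .$$

*Remark 1:* Since $\mathcal S$ may be countable, (5), (6) and Corollary 1 cover time-varying transition probabilities: take $(\theta^k,k)$ as the mode. They also cover arbitrary switching processes on a finite alphabet: take the whole history as the mode. In both cases the gains depend on the enlarged mode.

*Remark 2:* For finite $N$, the stabilizing gains form an open set on which the maps in (4) are continuous. The output of $L$ inexact steps therefore tends to $F^L$ as the evaluation errors tend to zero. We do not claim that the required evaluation accuracy is independent of the chain.

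The rest of this section proves Theorem 1, Corollary 1 and (8). The lower bound (9) is proved in Section V.

### A. One step as an input-output problem

Fix $\ell$ and omit it from the notation. A superscript $+$ refers to step $\ell+1$. Put

$$\Delta\triangleq X-X^+,\qquad Z\triangleq X-X^*,\qquad Z^+\triangleq X^+-X^*,\qquad\mathbf A_i\triangleq A_i+B_iF_i^+,$$

$$G_i\triangleq H_i(X)^{1/2}(F_i-F_i^+),\qquad K_i\triangleq H_i(X^*)^{1/2}(F_i^+-F_i^*).$$

By (2) and (3), $X_i=\mathcal R_i(X)+G_i'G_i$. Hence, for all $i,x,u$,

$$q_i(x,u)+\|A_ix+B_iu\|^2_{\mathcal E_i(X)}+\|G_ix\|^2=\|x\|_{X_i}^2+\|u-F_i^+x\|^2_{H_i(X)},\tag{10}$$

$$q_i(x,u)+\|A_ix+B_iu\|^2_{\mathcal E_i(X^*)}=\|x\|_{X_i^*}^2+\|u-F_i^*x\|^2_{H_i(X^*)}.\tag{11}$$

Set $u=F_i^+x$ in both identities and compare with (2) for $F^+$. This gives

$$\|\mathbf A_ix\|^2_{\mathcal E_i(\Delta)}=\|x\|^2_{\Delta_i}-\|G_ix\|^2,\qquad
\|\mathbf A_ix\|^2_{\mathcal E_i(Z^+)}=\|x\|^2_{Z_i^+}-\|K_ix\|^2.\tag{12}$$

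For adapted inputs $v$ with $\|v\|_2<\infty$, consider the system

$$x^{k+1}=\mathbf A_{\theta^k}x^k+B_{\theta^k}H_{\theta^k}(X)^{-1/2}v^k.\tag{13}$$

Let $\mathcal T$ be the map $v\mapsto Gx$ with $x^0=0$, and let $\|\mathcal T\|$ be the supremum of its induced norms over the initial modes. Summing (10) shows that $\|\mathcal T\|\le1$.

*Lemma 2:*

(a) If $\|\mathcal T\|\le\beta$, then $Z^+\le\beta^2Z$.

(b) If $x$ is the optimal trajectory from $(x^0,i)$, then $\|x^0\|^2_{Z_i^+}\le2\sqrt\kappa\,\|x^0\|_{\Delta_i}\|Kx\|_2$.

*Proof:* The optimal trajectory solves (13) with $v=H(X)^{1/2}(F^*-F^+)x$. Since $H(X)\le\kappa H(X^*)$, we have $\|v\|_2\le\sqrt\kappa\|Kx\|_2<\infty$.

Let $\hat x$ be the solution of (13) from $x^0$ with zero input. Then $Gx=G\hat x+\mathcal Tv$, and $\|G\hat x\|_2=\|x^0\|_{\Delta_i}$ by (12). Summing (10) along $x$ gives

$$\|x^0\|^2_{Z_i}=\|Gx\|_2^2-\|v\|_2^2\le\big(\|x^0\|_{\Delta_i}+\beta\|v\|_2\big)^2-\|v\|_2^2 .$$

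Taking $\beta=1$ and using $Z=Z^++\Delta$ proves (b). If $\beta<1$, the right side is at most $\|x^0\|^2_{\Delta_i}/(1-\beta^2)$. Thus $(1-\beta^2)Z\le Z-Z^+$, which is (a). If $\beta\ge1$, then (a) follows from $Z^+\le Z$. ■

### B. Splitting the state

We first bound the outputs $Gx$ and $Kx$ with a resolvent inserted in front of the state.

*Lemma 3:* Let $t>0$.

(a) Let $x$ solve (13) with $x^0=0$, and let $y=(I+t^2X^{-1}\Delta)^{-1}x$. Then $\|Gy\|_2\le\|v\|_2/t$.

(b) Let $x$ be the optimal trajectory from $(x^0,i)$, and let $y=\big(I+(1+t^2)(X^*)^{-1}Z^+\big)^{-1}x$. Then $\|Ky\|_2\le\|x^0\|_{X_i^*}/t$.

*Proof:* (a) Define

$$W_j(x)\triangleq\min_y\big\{t^2\|y\|^2_{\Delta_j}+\|x-y\|^2_{X_j}\big\}\ge0 .$$

The minimizer for $W_{\theta^k}(x^k)$ is $y^k$. Condition on the history up to time $k$, with $\theta^k=j$, and use $\mathbf A_jy^k$ as a candidate at time $k+1$. The remainder $x^{k+1}-\mathbf A_jy^k$ is the successor of $x^k-y^k$ in (13) under the input $v^k$. By (12) and (10), the conditional expectation of $W_{\theta^{k+1}}(x^{k+1})$ is therefore at most

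$$t^2\big(\|y^k\|^2_{\Delta_j}-\|G_jy^k\|^2\big)+\|x^k-y^k\|_{X_j}^2+\|v^k\|^2=W_j(x^k)-t^2\|G_jy^k\|^2+\|v^k\|^2 .$$

Take expectations, sum over $k$, and use $W_j(0)=0$.

(b) Now define

$$W_j(x)\triangleq\min_y\big\{(1+t^2)\|y\|^2_{Z_j^+}+\|x-y\|^2_{X_j^*}\big\},$$

and use the same candidate. This time the remainder is

$$x^{k+1}-\mathbf A_jy^k=A_j(x^k-y^k)+B_j\big[F_j^*(x^k-y^k)-(F_j^+-F_j^*)y^k\big].$$

By (11), its squared $\mathcal E_j(X^*)$-norm is at most $\|x^k-y^k\|^2_{X_j^*}+\|K_jy^k\|^2$. Together with (12), this bounds the conditional expectation of $W_{\theta^{k+1}}(x^{k+1})$ by $W_j(x^k)-t^2\|K_jy^k\|^2$. Sum over $k$, and use $W_i(x^0)\le\|x^0\|^2_{X_i^*}$. ■

### C. Removing the resolvent

The state can be recovered from $n$ resolvents, and the same $n$ values of $t$ serve all modes. This is why the chain disappears from the bounds. We choose these values by the classical equioscillation argument for Bernstein-type inequalities; see [15].

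*Lemma 4:* Let $a\ge0$ and $\sigma_1,\ldots,\sigma_n>0$. Define a polynomial $\psi$ by

$$t\,\psi(t^2)=\operatorname{Im}\prod_{j=1}^n(1+\mathrm i\sigma_jt)^2,\qquad t\in\mathbb R .$$

There are $t_1,\ldots,t_n>0$ and real numbers $\gamma_1,\ldots,\gamma_n$ with the following properties. With $\omega_l=a+t_l^2$, every $n\times n$ matrix $\Gamma$ with nonnegative real eigenvalues satisfies

$$I=\sum_{l=1}^n\gamma_l\det(I+\omega_l\Gamma)\,(I+\omega_l\Gamma)^{-1}.\tag{14}$$

Moreover,

$$\sum_{l=1}^n\frac{|\gamma_l|}{t_l}\prod_{j=1}^n(1+\sigma_j^2t_l^2)=\psi(-a).\tag{15}$$

*Proof:* The function $2\sum_j\arctan(\sigma_jt)$ increases from $0$ to $n\pi$ on $[0,\infty)$. Let $t_l$ be the point where it equals $(l-\frac12)\pi$, and put

$$\gamma_l=\prod_{j\ne l}\frac{\omega_j}{\omega_j-\omega_l}.$$

The sign of $\gamma_l$ is $(-1)^{l-1}$. By Lagrange interpolation, $f(0)=\sum_l\gamma_lf(\omega_l)$ for every polynomial $f$ of degree less than $n$.

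Applying this to the entries of the adjugate of $I+\omega\Gamma$ gives (14). The polynomial $f(\omega)=\psi(\omega-a)$ also has degree less than $n$, and

$$f(\omega_l)=\frac{(-1)^{l-1}}{t_l}\prod_j(1+\sigma_j^2t_l^2).$$

This gives (15). ■

### D. Proofs of the upper bounds

*Proof of Theorem 1:* To prove (5), we may assume $\varepsilon^+>0$. The matrices $\Gamma_i=(X_i^*)^{-1}Z_i^+$ have eigenvalues in $[0,\varepsilon^+]$. With $\sigma^2=\varepsilon^+/\kappa^+<1$, we get, in every mode,

$$0<\det\big(I+(1+t^2)\Gamma_i\big)\le(\kappa^+)^n(1+\sigma^2t^2)^n .$$

Use Lemma 4 with $a=1$ and all $\sigma_j=\sigma$. In this case

$$\psi(-1)=\sum_{m\ \mathrm{odd}}\binom{2n}{m}\sigma^m\le2^{2n-1}\sigma .$$

Let $x$ be an optimal trajectory with $\|x^0\|_{X_i^*}=1$, and expand each $x^k$ by (14). The triangle inequality, Lemma 3(b) and (15) give $\|Kx\|_2\le(\kappa^+)^n2^{2n-1}\sigma$. Therefore

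$$\|Kx\|_2^2\le(4\kappa)^{2n-1}\varepsilon^+ .$$

Write $e=\|x^0\|^2_{Z_i^+}$, so that $\|x^0\|^2_{\Delta_i}\le\varepsilon-e$. Lemma 2(b) yields

$$e^2\le(4\kappa)^{2n}\varepsilon^+(\varepsilon-e).$$

The supremum of $e$ over these initial conditions is $\varepsilon^+$. Hence $\varepsilon^+\le(4\kappa)^{2n}(\varepsilon-\varepsilon^+)$, which is (5).

Next let $\Gamma_i=X_i^{-1}\Delta_i$, with eigenvalues $\mu_{i1}\ge\cdots\ge\mu_{in}\ge0$, and put $\mu_j=\sup_i\mu_{ij}$. If $\sigma_j>\sqrt{\mu_j}$ for all $j$, then $\det(I+t^2\Gamma_i)\le\prod_j(1+\sigma_j^2t^2)$ in every mode. Lemma 4 with $a=0$ and Lemma 3(a) give $\|\mathcal T\|\le\psi(0)=2\sum_j\sigma_j$. Letting $\sigma_j\downarrow\sqrt{\mu_j}$, we obtain

$$\|\mathcal T\|\le2\sum_{j=1}^n\sqrt{\mu_j}.\tag{16}$$

Since $\Delta\le Z\le\varepsilon X$, every $\mu_j$ is at most $\varepsilon$. Thus (16) and Lemma 2(a) prove (6).

Finally, let $N$ be finite and put $\Phi_\ell=\sum_i\ln\det X_i^\ell$. By (16), the Cauchy–Schwarz inequality and $\mu\le-\ln(1-\mu)$,

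$$\|\mathcal T\|^2\le4n\sum_{i,j}\mu_{ij}\le4n(\Phi_\ell-\Phi_{\ell+1}).$$

So $\varepsilon_{\ell+1}\le4n(\Phi_\ell-\Phi_{\ell+1})\varepsilon_\ell$. The decrements of $\Phi$ sum to at most $nN\ln\kappa_0$, and the inequality of arithmetic and geometric means gives (7). ■

*Remark 3:* Inequality (16) is a jump system counterpart of the classical bound on the $\mathcal H_\infty$ norm by twice the sum of the Hankel singular values [16].

*Proof of Corollary 1:* Here $\mu_j\le\eta$, so (16) allows $\beta^2=4n^2\eta\le\frac12$ in Lemma 2(a). From $Z^+\le\beta^2(Z^++\Delta)$ we get $Z^+\le2\beta^2\Delta\le8n^2\eta^2X$. ■

*Proof of (8):* If $\ell\ge11n^2N\ln\kappa$, then (7) gives $\varepsilon_\ell\le\kappa\exp(-\ell)\le1$. If $\ell\ge2(4\kappa)^{2n}\ln\kappa$, then (5) gives $\varepsilon_\ell\le1$, because $\ln(1+x)\ge x/2$ on $[0,1]$. ■

## IV. Example: Scalar Systems and Decision Processes

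A scalar MJLS has one value per mode, just as an MDP has one value per state. The two behave very differently under policy iteration.

Consider an MDP with states $1,\ldots,N$. In state 1 the process stops at cost 1. In state $i>1$ it may stop at cost $\kappa>1$, or move to $i-1$ at a very small positive cost. Start from the policy that always stops, whose cost ratio is at most $\kappa$. Each improvement changes the action in exactly one state, so the ratio stays arbitrarily close to $\kappa$ for $N-2$ improvements. Neither (5) nor (6) therefore has an analogue for MDPs.

For scalar MJLS, the error is at least halved at every step. The argument resembles the cone vector argument for Newton's method on positive polynomial systems [17].

*Proposition 1:* If $n=1$, then $\varepsilon_{\ell+1}\le\varepsilon_\ell^2/(1+2\varepsilon_\ell)$. In particular, $L(1,N,\kappa)\le\lceil\log_2\kappa\rceil$.

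*Proof:* Keep the notation of Section III-A. Fix $i$ and put

$$\varrho=\frac{\mathcal E_i(X)}{\mathcal E_i(X^*)}\in[1,\kappa],\qquad b=B_iR_i^{-1}B_i'\,\mathcal E_i(X^*),\qquad\mu=\frac{\kappa^2}{2\kappa-1}.$$

Then $\mu\ge1$ and $\varrho^2\le\mu(2\varrho-1)$, so $(b\varrho^2+\mu)(1+b)\le\mu(1+b\varrho)^2$. Consequently,

$$q_i(1,F_i^+)+\mu\mathbf A_i^2\mathcal E_i(X^*)=Q_i+A_i^2\mathcal E_i(X^*)\frac{b\varrho^2+\mu}{(1+b\varrho)^2}\le\mu\Big(Q_i+\frac{A_i^2\mathcal E_i(X^*)}{1+b}\Big)=\mu X_i^* .$$

Summing along the closed loop of $F^+$ gives $X^+\le\mu X^*$, and $\mu-1=\varepsilon^2/(1+2\varepsilon)$. ■

## V. Example: A Relay of Modes

We now prove (9) with a system made of stages. Each stage is a scalar tracking problem whose weights are the current costs of the two preceding stages. When the control weight of a stage drops abruptly, the next improvement overshoots. It moves the set point to the opposite side of the optimum, at almost the same cost, and produces a very large gain. The stage then keeps this cost while its gain is repeatedly halved, which gives the next stage time to take over.

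### A. The system

Fix $J\ge1$, $\kappa>1$, $\rho>0$, weights $w_j,\tilde w_j\ge0$ for $0\le j\le J$, and a small $h>0$. The state is $x=(x_1,x_2,x_3)$, the control is scalar, and $e_1=(1,0,0)'$. There is a *source* mode $\circ$, and stage $j$ has modes $(j,0),(j,1),(j,2)$. Thus there are $3J+4$ modes.

| Mode | Next state | Stage cost |
|---|---|---|
| $\circ$ | $0$ | $x'x/\kappa+u^2$ |
| $(j,0)$ | $\sqrt{3(1-h^2)}\,\big(x_1,\ x_2+h(u-x_2),\ u\big)$ | $h^3x'x+(1-h^2)h^2\rho u^2$ |
| $(j,1)$ | $h\sqrt{w_j}\,(x_1-x_2)e_1$ | $h^3x'x+h^2x_2^2+u^2$ |
| $(j,2)$ | $h\sqrt{\tilde w_j}\,x_3e_1$ | $h^3x'x+u^2$ |

From $(j,0)$, the chain moves to each mode of stage $j$ with probability $1/3$. For $j\ge2$, it moves from $(j,1)$ to $(j-1,0)$, and from $(j,2)$ to $(j-2,0)$. For $j=0,1$, both of these moves go to the source. From the source it moves to a uniformly chosen mode.

Let the *modified system* be the one in which $Q_\circ$ is replaced by $\operatorname{diag}(1,1/\kappa,1/\kappa)$. We take $F^0$ to be its optimal gain, except that $F^0_\circ=\sqrt{1-1/\kappa}\,e_1'$. Then $X^0$ is the optimal cost of the modified system. The modification multiplies stage costs by at most $\kappa$, so

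$$\kappa_0\le\kappa .$$

Put $y_\ell^j=e_1'X^\ell_{(j,0)}e_1$ and $y^\circ_\ell=e_1'X_\circ^\ell e_1$. Then $y_0^\circ=1$, and $y_\ell^\circ=1/\kappa$ for $\ell\ge1$. Stage $j$ depends on the other modes only through

$$d_\ell^j=w_jy_\ell^{j-1},\qquad r_\ell^j=\rho+\tilde w_jy_\ell^{j-2},\tag{17}$$

where, for $j=0,1$, both values of $y$ on the right are read as $y_\ell^\circ$.

*Lemma 5:* Fix any number of iterations and let $h\to0$. In mode $(j,0)$, the gain $F^\ell$ has the form $u=x_2+g_\ell(z_\ell x_1-x_2)$. The quantities $g_\ell,z_\ell,y_\ell$ converge to the solution of (17) and

$$\begin{aligned}
y_\ell&=(1+r_\ell)z_\ell^2+d_\ell(1-z_\ell)^2,\\
g_{\ell+1}&=\frac{g_\ell^2+s_\ell^2}{2g_\ell},\qquad z_{\ell+1}=\zeta_\ell+\tau_\ell(z_\ell-\zeta_\ell),
\end{aligned}\tag{18}$$

with $g_0=s_0$ and $z_0=\zeta_0$. Here the index $j$ is omitted, and

$$s_\ell=\sqrt{1+\frac{1+d_\ell}{r_\ell}},\qquad\zeta_\ell=\frac{d_\ell}{1+d_\ell+r_\ell},\qquad\tau_\ell=\frac{g_\ell^2-s_\ell^2}{g_\ell^2+s_\ell^2}.$$

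The limits $y_\ell^j$ are nonincreasing in $\ell$.

*Proof:* Improved gains vanish in the modes where $B_i=0$, and they ignore $x_3$ in mode $(j,0)$. Consider such a gain, with parameters $g>0$ and $z$. Its cost in mode $(j,0)$ is $h^3x'x+V(x_1,x_2)$, where

$$V(x_1,x_2)=(1-h^2)\big[h^2\tilde q+V(x_1,\xi)\big],\qquad\xi=x_2+h(u-x_2),$$

$$\tilde q=ru^2+\xi^2+d(x_1-\xi)^2+3h(x_1^2+\xi^2+u^2).$$

By homogeneity, take $x_1=1$, and put $e=x_2-z$. Then $u=z+(1-g)e$ and $\xi-z=(1-hg)e$. Hence $\tilde q=y+2be+ae^2+O(h)$, with $y$ as in (18) and

$$a=r(1-g)^2+1+d,\qquad b=rz(1-g)+(1+d)z-d .$$

The error terms refer to coefficients, and are locally uniform in $g>0$, $z\in\mathbb R$, $r>0$ and $d\ge0$. Summing three geometric series gives

$$V(1,x_2)=y+O(h)+h\Big(\frac{2b}{g}+O(h)\Big)e+h\Big(\frac a{2g}+O(h)\Big)e^2 .$$

In particular, the cost is finite and its value at $e_1$ tends to $y$.

The improved control minimizes $h^2\tilde q+V(1,\xi)$ over $u$. It therefore tends to

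$$u=-\frac{2b+ae}{2rg}.$$

The slope of this control gives $g^+=1+a/(2rg)=(g^2+s^2)/(2g)$. Its value at $e=0$ gives

$$g^+(z^+-z)=-z-\frac b{rg}=-\frac{s^2(z-\zeta)}g .$$

These are the updates in (18).

It remains to identify $F^0$. For fixed $r$ and $d$, the limiting update has the fixed point $(s,\zeta)$, and its derivative there is zero. It thus maps every small closed disc about this point into the concentric disc of half the radius. By uniform convergence and Brouwer's theorem, the exact update has a fixed point in the disc for small $h$.

Choosing these fixed points stage by stage gives a stabilizing gain for the modified system that equals its own improvement. By Lemma 1, this is the optimal gain. Convergence now follows by induction on $j$ and $\ell$, and monotonicity is inherited from Lemma 1. ■

### B. Timing the relay

From now on, $g,z,y$ denote the limits in Lemma 5. Let $M$ be a large integer, and set

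$$\delta=2^{-M},\qquad\kappa=\delta^{-44},\qquad\sqrt\rho=20M\delta^2\ln2,\qquad T_j=(j-1)M .$$

Take $1\le J\le1/\delta$, and define the weights successively by

$$w_0=\frac{\delta^2}\rho,\qquad w_1=\frac1\rho,\qquad\tilde w_0=\tilde w_1=0,$$

$$w_j=\frac1{y^{j-1}_{T_j}},\qquad\tilde w_j=\delta^{-23}\qquad(j\ge2).$$

*Lemma 6:* If $M$ exceeds an absolute constant, then for $0\le j\le J$:

(a) $y^j_{T_j+M}\ge1-\delta$, provided $j\ge1$;

(b) $y^j_{T_j+2M-1}\ge\delta^{21}$;

(c) $y^j_{T_j+2M}\le(j+1)(1-\delta)^{-j}\delta^{39}\le8\delta^{38}$.

*Proof:* We use induction on $j$. All implied constants are absolute, and in particular independent of $j$. Note that $(1-\delta)^{-j}\le4$ and $\delta^4\le\rho=O(M^2\delta^4)$.

Let $j\ge2$. In every stage, $z_0$ minimizes the expression for $y_0$ in (18). Comparing with $z=1$ and $z=0$ gives $y_0^1\le2$ and $y_0^m\le d_0^m$ for all $m$. Together with (a) for the earlier stages, this yields $d_0^j\le2(1-\delta)^{1-j}\le8$.

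Now index stage $j$ by its local time $t=\ell-T_j$. Monotonicity and the induction hypothesis give

$$\begin{aligned}
&r_t\ge\delta^{-2},\quad d_t\le8&&(t<0),\\
&r_t=\rho\big(1+O(\delta^{11})\big),\quad d_t\le1&&(t\ge0),\\
&d_t\le j(1-\delta)^{-j}\delta^{39}&&(t\ge M).
\end{aligned}\tag{19}$$

Also, $d_t=1$ at $t=0$. We follow the stage through four phases.

*Waiting.* For $t<0$, we have $1\le s_t^2\le1+9\delta^2$ and $0\le\zeta_t\le8\delta^2$. The bounds $1\le g\le1+9\delta^2$ and $|z|\le24\delta^2$ hold initially. They imply $|\tau|\le\frac12$, and they are preserved by (18). So they still hold at $t=0$.

*Overshoot.* At $t=0$, we have $\zeta=\frac12+O(\rho)$, $s^2=(2/\rho)(1+O(\delta^2))$ and $\tau=-1+O(\rho)$. Therefore, at local time 1,

$$g_1=\rho^{-1}\big(1+O(\delta^2)\big),\qquad z_1=1+O(\delta^2).\tag{20}$$

*Holding.* For $1\le t\le M$, we have $s_t^2\le3/\rho$ and $g_t\ge2^{1-t}g_1$. Hence $s_t^2/g_t^2\le4^t\rho$, and these numbers sum to $O(M^2\delta^2)$. Moreover,

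$$g_{t+1}=\frac{g_t}2\Big(1+\frac{s_t^2}{g_t^2}\Big),\qquad|z_{t+1}-z_t|\le\frac{2s_t^2}{g_t^2}|z_t-\zeta_t| .$$

It follows that, for $1\le t\le M+1$,

$$g_t=2^{1-t}\rho^{-1}\big(1+O(M^2\delta^2)\big),\qquad z_t=1+O(M^2\delta^2).\tag{21}$$

Since $y_t\ge z_t^2$, this proves (a).

*Release.* For $M+1\le t\le2M$, (19) gives $\zeta_t=O(\delta^{38})$ and $s_t=\bar s(1+O(\delta^{11}))$, where $\bar s^2=1+1/\rho$.

Let $\bar g_t$ follow the recursion for $g_t$ with $s_t$ replaced by $\bar s$, starting from $\bar g_{M+1}=g_{M+1}>\bar s$. Then $\bar g_t=\bar s\coth(\phi_t/2)$ with $\phi_{t+1}=2\phi_t$. By (21),

$$\phi_t=2^t\sqrt\rho\,\big(1+O(M^2\delta^2)\big).$$

In particular, $\phi_{M+1}=o(1)$, $\phi_{2M-1}=10M\ln2+o(1)$ and $\phi_{2M}=20M\ln2+o(1)$.

The partial derivatives of $\ln\frac{g^2+s^2}{2g}$ with respect to $\ln g$ and $\ln s$ have absolute values at most 1 and 2. Thus $\ln(g_t/\bar g_t)=O(M\delta^{11})$. Since $\tau_t=\tanh\ln(g_t/s_t)$, we obtain, for $M+1\le t\le2M-1$,

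$$\tau_t=\frac1{\cosh\phi_t}+O(M\delta^{11})=\frac{1+O(M\delta)}{\cosh\phi_t}.$$

The product of the factors $\cosh\phi_t$ telescopes, because $\sinh\phi_{t+1}=2\sinh\phi_t\cosh\phi_t$. Hence

$$z_t=(1+o(1))\frac{\phi_t}{\sinh\phi_t}+O(M\delta^{38}),\qquad M+1\le t\le2M .$$

So $z_{2M-1}=\Theta(M\delta^{10})$, which gives (b). Also $z_{2M}=\Theta(M\delta^{20})$, so $y_{2M}\le\delta^{39}+d_{2M}$. With (19), this gives (c).

*The first two stages.* For $j=0,1$, we have $r_\ell=\rho$ throughout. Also $d_\ell=w_j$ at $\ell=0$, and $d_\ell=w_j/\kappa\le\delta^{40}$ afterwards. At $\ell=1$, the recursion gives

$$g^2=1+\frac{1+w_j}\rho,\qquad z=\frac{w_j}{1+w_j+\rho}.$$

For $j=1$, this is local time 1 and (20) holds, so the holding and release arguments apply. For $j=0$, it is local time $M+1$ and (21) holds at that time, so the release argument applies. In both cases $y_{2M}=O(M^2\delta^{40})\le\delta^{39}$. This starts the induction. ■

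*Proof of (9):* By Lemma 6, $y^J_{JM}\ge1-\delta$ and $y^J_{(J+1)M}\le8\delta^{38}$. By Lemma 5, for small enough $h$ the actual system satisfies

$$e_1'X^{JM}_{(J,0)}e_1\ge\tfrac12,\qquad e_1'X^*_{(J,0)}e_1\le e_1'X^{(J+1)M}_{(J,0)}e_1\le9\delta^{38}.$$

Thus $\kappa_{JM}>2$, although $\kappa_0\le2^{44M}$ and there are only $3J+4$ modes.

Given $N\ge7$ and any large $\kappa$, choose

$$M=\Big\lfloor\frac{\log_2\kappa}{44}\Big\rfloor,\qquad J=\min\Big\{\Big\lfloor\frac{N-4}3\Big\rfloor,\ 2^M\Big\}.$$

Then $L(3,N,\kappa)>JM\ge c\min\{N,\kappa^{1/44}\}\ln\kappa$. For $n>3$, append state coordinates that have unit weight and are reset to zero at every step. This completes the proof of Theorem 2. ■

## VI. Concluding remarks

With exact evaluation and positive definite weights, the number of policy improvements needed for a given relative accuracy can be bounded using only the state dimension and the initial cost ratio. Near-optimality can also be certified from two successive evaluations. The first property fails for MDPs, so the exchange of techniques proposed in [3] can give stronger guarantees on the MJLS side. For $n\ge3$ the number of modes still matters, but its effect is capped by a power of the initial cost ratio.

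Three questions remain open. The exponent of $\kappa$ in $\sup_NL(n,N,\kappa)$ lies between $1/44$, which we have not optimized, and $2n$; we do not know whether it must grow with $n$. The growth in $\kappa$ is at most logarithmic for $n=1$ and polynomial for $n\ge3$, which leaves $n=2$ undecided. Finally, a finite-sample theory for the algorithms of [2] and [3] would require combining these iteration counts with error bounds for temporal difference evaluation.
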